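# Output Geometry Controls Bayesian Overfitting at a Cone Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a perceptron with one hidden unit learns from pure noise under a smooth positive prior on its output weight, its Bayes generalization error is asymptotically $1/(2n)$ for every fixed input dimension. We ask how far this law survives when the hidden layer may grow with the number $n$ of examples. We allow any bounded hidden layer whose mean square output is at least $n^{-1/20}$. The teacher lies at the singularity, the prior on the output weight has bounded support, and the output unit is smooth and satisfies a curvature condition.

The answer depends on one number $\kappa\ge1$, defined by the angle between the velocity and the acceleration of the curve of output densities. If $\kappa<3$, the possible values of $n$ times the generalization error fill, in the limit, exactly the interval $[1/(3+\kappa),\,1/(3-\kappa)]$. If $\kappa\ge3$, we construct models in which this quantity grows at least as a power of $n$, although each has learning coefficient $1/2$. Gaussian noise gives the interval $[1/4,1/2]$. For the perceptron with gaussian inputs, gaussian noise, and a uniformly distributed weight direction, we obtain an explicit formula that joins the two ends and holds uniformly in the dimension.

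## 1 Introduction

A hidden unit whose output weight is zero has no effect on a network, so its input weights cannot be identified. The resulting singularity is the apex of a cone. Amari, Park, and Ozeki (2006, section 6) computed generalization errors for a teacher at this apex. In their cone model, the error of the maximum likelihood estimator grows with the dimension. In contrast, under a uniform prior on the output weight, the error of the Bayes predictive distribution is asymptotically $1/(2n)$, both for the cone and for a perceptron with one hidden unit. They concluded that under this prior, complexity does not lead to overfitting.

For the perceptron, their calculation fixes the model and lets $n$ tend to infinity. So does the general theory of Watanabe (2001, 2009), in which the error is asymptotically $\lambda/n$ for a learning coefficient $\lambda$. Watanabe and Amari (2003) let the teacher approach the singularity in a fixed model. Recently, Watanabe (2026) bounded the error of wide networks learning the zero function, with $n$ much larger than the width and the input dimension. Kariya (2026) showed that fixed models with the same leading invariants can differ in higher-order terms. These results do not describe a hidden layer that is as large as the sample, or larger.

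Two other lines of work allow large models. The information-theoretic bounds of Barron (1998) need only prior mass near the teacher. They give $\frac12\log n+O(1)$ here, but they bound the sum of the first $n$ errors, not the error at a given $n$ with its constant. The theory of high-dimensional generalized linear models (Barbier, Krzakala, Macris, Miolane, & Zdeborová, 2019) evaluates errors of order one for a teacher drawn from the prior, and does not resolve the order $1/n$.

In this article, we bound the error at each sample size, uniformly over bounded hidden layers whose mean square output is at least $n^{-1/20}$. Within the class of output units described in section 2, the uniform upper bound $1/(2n)$ holds asymptotically if and only if the mixture connection of the output unit vanishes at the teacher. Otherwise the best constant is larger, and from an explicit threshold on it is infinite. We also prove a lower bound, which is sharp whenever the best upper constant is finite.

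Section 2 defines the models. Section 3 states the bounds, the examples that attain them, and the formula for the perceptron. Section 4 concludes, and the appendix contains all proofs.

## 2 Singular Models and the Geometry of the Output Unit

**2.1 Output Unit.** The output unit receives a number $f\in[-R,R]$ and emits $y$ with density $p(y|f)$. Put

$$\ell(y,f)=\frac{p(y|f)}{p(y|0)},\qquad s_1(y)=\ell'(y,0),\qquad s_2(y)=\ell''(y,0),\tag{2.1}$$

where primes denote derivatives in $f$. We write $E_0$, $(\cdot,\cdot)$, and $\|\cdot\|$ for the expectation, the $L^2$ inner product, and the norm under $p(y|0)$. Two conditions are assumed throughout.

**(A)** The ratio $\ell$ is positive and $C^3$ in $f$. The functions $\ell$, $1/\ell$, $|\ell'|$, $|\ell''|$, and $|\ell'''|$ are bounded by a function $W(y)$ with all moments finite under $E_0$.

**(B)** We have $\|s_1\|>0$, and some function $T(y)$ with all moments finite satisfies $E_0T=0$ and $E_0[T\ell(\cdot,f)]\ge f^2$ for $|f|\le R$.

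Condition B expresses curvature of the family of densities. It gives $(T,s_1)=0$ and $(T,s_2)\ge2$, so $s_1$ and $s_2$ are linearly independent. Conversely, if they are independent, condition B holds for small $R$, with $T$ a multiple of the component of $s_2$ orthogonal to $s_1$. The condition excludes binary outputs.

We define

$$\rho=\frac{(s_1,s_2)}{\|s_1\|\,\|s_2\|},\qquad \kappa=\frac1{\sqrt{1-\rho^2}}.\tag{2.2}$$

The numerator $(s_1,s_2)$ is the coefficient of the mixture connection at $f=0$ (Amari & Nagaoka, 2000).

Two examples satisfy both conditions for every $R$. For the gaussian unit $y\sim N(f,1)$, we have $s_1=y$ and $s_2=T=y^2-1$, so $\kappa=1$. For a Poisson unit with mean $\mu e^f$, we have $s_1=y-\mu$ and $s_2=(y-\mu)^2-\mu$, and $T$ is a multiple of $(y-\mu)^2-y$. In this case,

$$\kappa^2=1+\frac1{2\mu}.\tag{2.3}$$

**2.2 Hidden Layer and Prior.** A hidden layer $H$ consists of an input distribution $q$, a prior probability $\nu$ on an arbitrary parameter space, and a measurable function $\varphi(x,\omega)$ with $|\varphi|\le1$. The model is

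$$p(y|x,\theta)=p\bigl(y\,|\,\xi\varphi(x,\omega)\bigr),\qquad\theta=(\xi,\omega),\quad 0\le\xi\le R.\tag{2.4}$$

The output weight $\xi$ is a priori independent of $\omega$ and has density

$$\pi(\xi)=\xi^{b-1}g(\xi),\tag{2.5}$$

where $b>0$ and $g$ is positive and $C^1$ on $[0,R]$. Smooth positive priors have $b=1$. A weight with a symmetric prior on $[-R,R]$ is covered by including its sign in $\omega$.

The output unit and $\pi$ are fixed. The hidden layer ranges over

$$\mathcal H_n=\bigl\{H:\ E_q[\varphi(x,\omega)^2]\ge n^{-1/20}\ \text{ for all }\omega\bigr\}.\tag{2.6}$$

There is no restriction on its dimension, depth, or smoothness. The lower bound in equation 2.6 ensures that the teacher is represented only by $\xi=0$.

**2.3 Generalization Error.** The teacher generates $x\sim q$ and $y\sim p(y|0)$ independently. Given $n$ independent examples, put

$$L_n(\theta)=\prod_{i=1}^n\ell\bigl(y_i,\xi\varphi(x_i,\omega)\bigr),\qquad Z_n=\int L_n(\theta)\,\pi(\xi)\,d\xi\,d\nu(\omega).$$

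Let $F_n=-E\log Z_n$, and let $\langle\cdot\rangle$ denote the posterior average. The expected Kullback-Leibler divergence from the teacher to the Bayes predictive distribution is

$$E_{gen}=-E\log\bigl\langle\ell(y,\xi\varphi(x,\omega))\bigr\rangle=F_{n+1}-F_n,\tag{2.7}$$

where $(x,y)$ is a new example.

For any one layer in $\mathcal H_n$, the divergence from the teacher to $\theta$ lies between two positive multiples of $\xi^2$. The prior probability that it is below $\epsilon$ is therefore of order $\epsilon^{b/2}$ as $\epsilon\to0$. Thus all our models have the same learning coefficient, $\lambda=b/2$.

## 3 Generalization Error for Hidden Layers of Arbitrary Size

**3.1 Uniform Bounds.** The first theorem confines the error to a range that does not involve the hidden layer.

**Theorem 1.** *Under conditions A and B, uniformly over $H\in\mathcal H_n$,*

$$nE_{gen}\ge\frac b{3+\kappa}-O(n^{-1/10}).\tag{3.1}$$

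*If $\kappa<3$, then also, uniformly over $H\in\mathcal H_n$,*

$$nE_{gen}\le\frac b{3-\kappa}+O(n^{-1/10}).\tag{3.2}$$

The proof develops the scaling in $\xi$ that underlies the calculation of Amari et al. (2006). To leading order, the predictive density differs from the teacher's by a combination of $s_1$ and $s_2$. Only $s_1$ appears in the classical calculation. With a large hidden layer, however, the posterior can spread to $\xi$ of order $n^{-1/4}$, and then both directions contribute. Scaling fixes the expectation of one quadratic form on this plane, while $E_{gen}$ is the expectation of another. The ratio of the two forms lies between $3-\kappa$ and $3+\kappa$.

**3.2 Examples Attaining the Bounds.** Let $\mathcal R_n$ be the set of values of $nE_{gen}$ as $H$ ranges over $\mathcal H_n$.

**Theorem 2.** *Assume conditions A and B.*

1. *If $\kappa<3$, then $\mathcal R_n$ is an interval whose end points converge to $b/(3+\kappa)$ and $b/(3-\kappa)$.*
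2. *If $\kappa\ge3$, there is a $c>0$ such that, for every large $n$, some $H\in\mathcal H_n$ has $nE_{gen}\ge c\,n^{1/1200}$.*

*Both statements remain true if only layers with finitely many inputs and finitely many values of $\omega$ are allowed.*

Theorems 1 and 2 together say when the classical value is a uniform upper bound.

**Corollary 1.** *Under conditions A and B, $\sup\mathcal R_n\to b/2$ if and only if $\rho=0$, and $\sup\mathcal R_n$ is bounded if and only if $\rho^2<8/9$.*

For the Poisson unit, the best upper constant thus exceeds $b/2$ at every baseline rate $\mu$. By equation 2.3, it is infinite exactly when $\mu\le1/16$.

The examples use many sparse hidden units with slightly biased random signs. A value of $\xi$ is rejected once the information that the data would carry about it exceeds the logarithm of the number of units. After rescaling, this information is proportional to $\|\pm ts_1+\frac12t^2s_2\|^2$. For a suitable sign, this function has a critical point $t>0$ precisely when $\kappa\ge3$. Near such a point, a small relative increase in the amount of data rejects a disproportionate range of $\xi$, and the generalization error is large.

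**Remark.** In these examples $\varphi$ takes the values $0$ and $\pm1$. If the inputs are coded as coordinate vectors, each example is a single hidden unit $w\cdot x$ with a particular prior on ternary weights. The dimension is very large and depends on $n$.

**3.3 Simple MLP with One Hidden Unit.** We return to the perceptron of Amari et al. (2006),

$$y=\xi\psi(\omega\cdot x)+N(0,1),\qquad x\sim N(0,I_d),\tag{3.3}$$

where $\omega$ is uniform on $S^{d-1}$ and $\xi$ has the prior 2.5. Let $\psi$ be odd and $C^1$, with $|\psi|\le1$ and $\psi'$ bounded. For a standard gaussian variable $Z$, put

$$A=E\psi(Z)^2,\qquad a_1=E\psi'(Z),\qquad c_\psi=A^2/a_1^4,$$

and assume $a_1\ne0$. This includes $\psi(u)=\tanh(\beta u)$ for any fixed $\beta>0$.

**Theorem 3.** *For the model 3.3, uniformly over all $d\ge2$ as $n\to\infty$,*

$$E_{gen}=\frac b{4n}\left(1+\frac n{n+c_\psi d}\right)+o\!\left(\frac1n\right).\tag{3.4}$$

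For $b=1$, the value $1/(2n)$ is therefore asymptotically correct exactly when $d=o(n)$. As $d/n$ increases, the coefficient decreases to $1/4$. By theorem 1, no hidden layer in $\mathcal H_n$ does asymptotically better with gaussian noise.

The two ends correspond to the two detection scales, $d^{1/4}n^{-1/2}$ and $n^{-1/4}$, known for dense linear regression (Ingster, Tsybakov, & Verzelen, 2010).

## 4 Conclusion

The learning coefficient does not determine the generalization error at a cone singularity when the hidden layer grows with the sample. For gaussian noise, the absence of overfitting found by Amari et al. (2006) holds uniformly over $\mathcal H_n$, and complexity can reduce the error asymptotically by at most half. For other output units satisfying conditions A and B, the worst case is determined by $\kappa$ and is unbounded from $\kappa=3$ on.

We have not optimized the exponents $1/20$ and $1/1200$. For $\kappa\ge3$, we do not determine the true rate of growth or claim that equation 3.1 is sharp. Teachers away from the singularity are not treated, nor are priors whose exponent $b$ grows with the dimension, such as the Jeffreys prior.

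## Appendix: Proofs of Theorems

**Preliminaries.** Constants $c,C>0$ may depend on the output unit and on $\pi$, but not on $n$ or $H$. We take $n$ large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in the parameters under discussion. Let $P$ be the law of the data under the teacher and $P_\theta$ their law under $\theta$. These preliminaries hold equally with $n+1$ examples.

Put $B=\sum_iW(y_i)^2$. Since $EB^k=O(n^k)$ for every $k$, the probability of $B>n^2$ is negligible. Condition A gives $|\log Z_n|\le B$ and $|\partial_\xi\log L_n|\le B$. Integrating over $\xi\le n^{-2}$, we obtain

$$Z_n\ge cn^{-2b}\quad\text{when }B\le n^2.\tag{A.1}$$

Let $\pi_n$ be the posterior density of $\xi$. Integration by parts gives

$$\langle\xi\,\partial_\xi\log L_n\rangle=-b-\langle\xi g'/g\rangle+R\,\pi_n(R).\tag{A.2}$$

In particular, $\pi_n(R)\le C(1+B)$.

The following lemma is the testing argument of Schwartz (1965).

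**Lemma 1.** *Let $\delta=\delta_n\le R$. Suppose that $G$ is an event for which $P(G^c)$ and $\sup_{\xi\ge\delta,\,\omega}P_\theta(G)$ are negligible. Then $E\langle1_{\xi\ge\delta}\rangle$ and $E\pi_n(R)$ are negligible.*

*Proof.* By equation A.1, the event $G\cap\{B\le n^2\}$ contributes at most $Cn^{2b}\sup_{\xi\ge\delta,\omega}P_\theta(G)$ to either expectation. Its complement has negligible probability. There we use the bounds $1$ and $C(1+B)$ and the Cauchy-Schwarz inequality. ∎

Let $A_0=\inf_\omega E_q\varphi^2$ and $G=\{n^{-1}\sum_iT(y_i)\le A_0\delta^2/2\}$. The mean of $T$ is zero under $P$ and at least $A_0\xi^2$ under $P_\theta$. Its moments are bounded uniformly in $\theta$. Markov's inequality for high moments of the sum shows that

$$\text{lemma 1 applies whenever }A_0\delta^2\ge n^{-0.49}.\tag{A.3}$$

**Proof of Theorem 1.** Take $\delta=n^{-1/5}$, so that statement A.3 applies. For a new example $(x,y)$, put

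$$f=\xi\varphi(x,\omega),\qquad h=\langle\ell(y,f)\rangle,\qquad h_1=\langle f\ell'(y,f)\rangle .$$

Apply equation A.2 to all $n+1$ examples. Its left side is a sum of $n+1$ identically distributed terms, and the last term is $h_1/h$. Lemma 1 therefore gives $(n+1)E[h_1/h]=-b+O(\delta)$. Since $E_0h_1=0$ and $E_0h=1$,

$$E\frac{h_1(h-1)}h=\frac{b+O(\delta)}n,\qquad E_{gen}=E[h-1-\log h].\tag{A.4}$$

Let $m_1=\langle f\rangle$, $m_2=\langle f^2\rangle$, $m_3=\langle|f|^3\rangle$, and

$$u=m_1s_1+\tfrac12m_2s_2,\qquad v=m_1s_1+m_2s_2.\tag{A.5}$$

Taylor's theorem bounds $|h-1-u|$ and $|h_1-v|$ by $Wm_3$. Linear independence of $s_1$ and $s_2$ gives $|u|+|v|\le CW\|u\|$. We also have $|h-1|\le W\langle\xi\rangle$ and $1/h\le W$. The last bound implies

$$\bigl|h-1-\log h-\tfrac12(h-1)^2\bigr|\le W^3|h-1|^3,\qquad \Bigl|\frac{h_1(h-1)}h-h_1(h-1)\Bigr|\le W|h_1|(h-1)^2.$$

After integration over $y$, the two integrands in equation A.4 thus equal $(u,v)$ and $\frac12\|u\|^2$, respectively, with errors at most

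$$C\bigl\{m_3(\|u\|+m_3)+\langle\xi\rangle(\|u\|+m_3)^2\bigr\}.$$

This expression is bounded. By lemma 1, we have $\langle\xi\rangle\le2\delta$ and $m_3\le2\delta^3$ outside an event of negligible probability. The expression is then at most

$$C(\delta^3\|u\|+\delta^6+\delta\|u\|^2)\le Cn^{-1/10}(\|u\|^2+1/n).$$

Writing $U=E\|u\|^2$ and $e_n=n^{-1/10}(U+1/n)$, we have proved

$$E(u,v)=\frac bn+O(e_n),\qquad E_{gen}=\frac U2+O(e_n).\tag{A.6}$$

To compare the two forms, put $\alpha=m_1\|s_1\|$ and $\beta=m_2\|s_2\|/2$. Then $2(u,v)=3\|u\|^2+\beta^2-\alpha^2$, and

$$\|u\|^2=\frac{(1+\rho)(\alpha+\beta)^2+(1-\rho)(\alpha-\beta)^2}2\ge\frac{|\beta^2-\alpha^2|}\kappa .$$

Hence

$$(3-\kappa)\|u\|^2\le2(u,v)\le(3+\kappa)\|u\|^2.\tag{A.7}$$

Equations A.6 and A.7 give $nU\ge2b/(3+\kappa)-O(n^{-1/10})$. If $\kappa<3$, they also give $nU\le2b/(3-\kappa)+O(n^{-1/10})$. The second part of equation A.6 completes the proof. ∎

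**Proof of Theorem 2.** We construct a family of layers, compute $F_{n+1}$, and recover $E_{gen}$ by the mean value theorem.

*Construction.* Fix a sign $\pm$ and a number $z>0$. Constants may now depend on $z$. For $t\ge0$, define

$$w(t)=\pm ts_1+\tfrac12t^2s_2,\qquad Q(t)=\|w(t)\|^2,\qquad V(s)=\int_{\{t\ge0:\,Q(t)\le s\}}t^{b-1}dt.$$

Since $Q$ is a quartic polynomial with $Q(0)=0$, the function $V$ is finite, positive, and continuous for $s>0$. Put $m=n+1$ and

$$\Lambda=n^{1/200},\quad\eta=\Lambda^{-1/3},\quad\varepsilon=2n^{-1/20},\quad N=\lceil e^{z\Lambda}\rceil,\quad\tau=\Bigl(\frac{2\Lambda}{m\varepsilon}\Bigr)^{1/4}.$$

Then $n^{-1/4}\le\tau\le n^{-1/5}$.

For $a\in[1/2,1]$, let the input $x=(x^0,x^1,\dots,x^N,k)$ have independent components. Here $x^0$ is Bernoulli with mean $a$, the other $x^j$ are Bernoulli with mean $\varepsilon$, and $k$ is uniform on $\{1,\dots,n^4\}$.

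The parameter $\omega=(j,\sigma_1,\dots,\sigma_{n^4})$ also has independent components. The index $j$ is uniform on $\{1,\dots,N\}$, and each $\sigma_k\in\{-1,1\}$ has mean $\pm\tau$. Define

$$\varphi(x,\omega)=x^0x^j\sigma_k .$$

This layer belongs to $\mathcal H_n$, because $E_q\varphi^2=a\varepsilon$.

Examples with $x^0=0$ do not change the likelihood. Hence $F_l(a)=\sum_i\binom lia^i(1-a)^{l-i}F_i(1)$ for every sample size $l$, and direct differentiation gives

$$(n+1)E_{gen}(a)=\frac{dF_{n+1}(a)}{d\log a}.\tag{A.8}$$

Differentiation in an erasure probability is familiar from the area theorem of coding theory (Méasson, Montanari, & Urbanke, 2008). The threshold in the next lemma is that of the random energy model (Derrida, 1981).

**Lemma 2.** *Uniformly in $a\in[1/2,1]$,*

$$\log V\Bigl(\frac za-\eta\Bigr)-O(\eta)\le-F_{n+1}(a)-\log\bigl(g(0)\tau^b\bigr)\le\log V\Bigl(\frac za+\eta\Bigr)+O(\eta).$$

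*Proof.* If the $m$ labels $k_i$ are distinct, averaging over the signs shows that $Z_m$ equals $\tilde Z=\int S(\xi)\pi(\xi)d\xi$, where

$$S=\frac1N\sum_{j=1}^NL^{(j)},\qquad L^{(j)}=\prod_{i=1}^m\bigl(1+x_i^0x_i^j\gamma(y_i)\bigr),$$

$$1+\gamma(y)=\frac{1\pm\tau}2\ell(y,\xi)+\frac{1\mp\tau}2\ell(y,-\xi).$$

A repeated label has probability $O(n^{-2})$, independently of the $y_i$. Both $|\log Z_m|$ and $|\log\tilde Z|$ are at most $B$. Therefore $-F_m=E\log\tilde Z+O(1/n)$.

*Moments.* For $r\in[1/2,2]$, let

$$\Phi_r=N^{1-r}E(L^{(1)})^r=N^{1-r}\bigl\{1+a\varepsilon\bigl(E_0(1+\gamma)^r-1\bigr)\bigr\}^m .$$

Write $\xi=\tau t$, and note that $E_0\gamma=0$ and $1/W\le1+\gamma\le W$. By condition B and the Cauchy-Schwarz inequality,

$$\xi^2\le(T,\gamma)\le C\|\sqrt{1+\gamma}-1\|.$$

Thus $E_0\sqrt{1+\gamma}-1=-\frac12\|\sqrt{1+\gamma}-1\|^2\le-c\xi^4$, and $\log\Phi_{1/2}\le\Lambda(z/2-ct^4)+O(1)$. We can therefore fix $t_1$ so that, for $t>t_1$, the quantity $\Phi_{1/2}$ is negligible and $Q(t)>2z+1$.

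For $t\le t_1$, Taylor's theorem gives $\gamma=\tau^2w(t)+O(\tau^3W)$. Consequently $E_0(1+\gamma)^r-1=\frac12r(r-1)\tau^4Q(t)+O(\tau^5)$, and

$$\log\Phi_r\le(r-1)\Lambda\{arQ(t)-z\}+O(1).\tag{A.9}$$

Define subsets of $[0,\tau t_1]$ by

$$I_-=\{\xi:Q(\xi/\tau)\le z/a-\eta\},\qquad I_+=\{\xi:Q(\xi/\tau)\le z/a+\eta\}.$$

Their prior probabilities are $g(0)\tau^b(1+O(\tau))$ times $V(z/a-\eta)$ and $V(z/a+\eta)$, respectively.

On $I_-$, take $r=1+\eta/(4z)$, so that $arQ-z\le-\eta/4$. On $[0,\tau t_1]\setminus I_+$, take $r=1-\eta/(4z)$, so that $arQ-z\ge\eta/8$. In both cases equation A.9 gives $\Phi_r\le C\exp(-c\Lambda^{1/3})$, which is negligible.

*Upper bound.* For $r\le1$, subadditivity gives $ES^r\le\Phi_r$. By Jensen's inequality, $ES^{1/2}$ is then negligible uniformly outside $I_+$.

Choose $O(n^2)$ points forming an $n^{-2}$-net of $[0,R]\setminus I_+$. Markov's inequality at these points, together with $|\partial_\xi\log S|\le B$, shows that $S\le n^{-b-1}$ everywhere outside $I_+$, except on an event of negligible probability. That event contributes negligibly, since $|\log\tilde Z|\le B$. Using Jensen's inequality and $ES=1$, we obtain

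$$E\log\tilde Z\le E\log\Bigl(\int_{I_+}S\pi\,d\xi+n^{-b-1}\Bigr)+O(1/n)\le\log\pi(I_+)+O(1/n).$$

*Lower bound.* Jensen's inequality gives

$$E\log\tilde Z\ge\log\pi(I_-)+\inf_{\xi\in I_-}E\log S.$$

Fix $\xi\in I_-$. Given all $(x_i^0,y_i)$, the $L^{(j)}$ are independent and identically distributed, with mean $\bar L=\prod_i(1+\varepsilon x_i^0\gamma(y_i))$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum X_j|^r\le2\sum E|X_j|^r$ for independent centered variables and $1\le r\le2$. Applied conditionally, it gives $E|S-\bar L|^r\le8\Phi_r$, which is negligible for our choice of $r$. Moreover,

$$E(\bar L-1)^2=(1+a\varepsilon^2\|\gamma\|^2)^m-1=O(\varepsilon\Lambda).$$

Hence $\Delta=E|S-1|=O(\sqrt{\varepsilon\Lambda})$.

Each of the $m$ independent terms of $\log L^{(j)}$ has mean and second moment $O(\varepsilon\tau^4)$, so $E(\log L^{(j)})^2=O(\Lambda^2)$. When $S\ge1/2$, we use $-\log S\le2|S-1|$. The event $S<1/2$ has probability at most $2\Delta$, and on it we use $-\log S\le N^{-1}\sum_j|\log L^{(j)}|$. It follows that

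$$-E\log S\le2\Delta+C\Lambda\sqrt\Delta=O(n^{-1/160})=O(\eta).$$

This proves the lemma. ∎

*The slope of $Q$.* Putting $(m_1,m_2)=(\pm t,t^2)$ in equation A.5 gives

$$\frac{tQ'(t)}{Q(t)}=\frac{2(u,v)}{\|u\|^2}.$$

As $t>0$ and the sign vary, $\beta/\alpha$ takes every nonzero real value. Each equality in equation A.7 holds on one of the two lines $\sqrt{1+\rho}\,|\alpha+\beta|=\sqrt{1-\rho}\,|\alpha-\beta|$. Therefore the closure of the set of values of $tQ'/Q$ is $[3-\kappa,3+\kappa]$. If $\rho\ne0$, neither line is a coordinate axis, and both end points are attained.

*The case $\kappa<3$.* Here $Q'>0$ on $(0,\infty)$, so $V(Q(t))=t^b/b$. Fix $t>0$, take $z=Q(t)$, and fix $a_0\in[1/2,1)$. By lemma 2, equation A.8, and the mean value theorem, there are $a_n\in(a_0,1)$ with

$$nE_{gen}(a_n)\longrightarrow\frac{\log V(z/a_0)-\log V(z)}{\log(1/a_0)}.$$

As $a_0\to1$, the right side tends to $bQ(t)/(tQ'(t))$. This can be made arbitrarily close to either $b/(3+\kappa)$ or $b/(3-\kappa)$. Together with theorem 1, this identifies the limits of $\inf\mathcal R_n$ and $\sup\mathcal R_n$.

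To see that $\mathcal R_n$ is an interval, take two layers, place them on the product of their input spaces, and mix their priors. The mixed layer belongs to $\mathcal H_n$ and is finite if both layers are. Its error is continuous in the mixing weight by dominated convergence.

*The case $\kappa\ge3$.* For one choice of sign, $tQ'/Q$ takes the value $3-\kappa\le0$, and it tends to $2$ as $t\to0$. Hence $Q'(t_0)=0$ for some $t_0>0$. Put $z_0=Q(t_0)>0$. Since $|Q(t)-z_0|\le C(t-t_0)^2$ near $t_0$,

$$\log V(z_0+\eta)-\log V(z_0-\eta)\ge c\sqrt\eta .$$

Take $z=3z_0/4$, $a'=z/(z_0+2\eta)$, and $a''=z/(z_0-2\eta)$. Lemma 2 gives

$$F_{n+1}(a'')-F_{n+1}(a')\ge c\sqrt\eta-O(\eta),$$

whereas $\log(a''/a')=O(\eta)$. By equation A.8, some $a\in(a',a'')$ has $nE_{gen}(a)\ge c\eta^{-1/2}=cn^{1/1200}$. ∎

**Proof of Theorem 3.** Constants may now depend on $\psi$, but not on $d$. Put $M_j=Em_j^2$. For the gaussian unit, $\|u\|^2=m_1^2+m_2^2/2$ and $(u,v)=m_1^2+m_2^2$. Equation A.6 becomes

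$$n(M_1+M_2)=b+o(1),\qquad nE_{gen}=\frac b2-\frac{nM_2}4+o(1).\tag{A.10}$$

It suffices to prove

$$nM_2=\frac{b\,c_\psi d}{n+c_\psi d}+o(1).\tag{A.11}$$

All concentration estimates for sums below follow from Bernstein's inequality for subexponential variables.

*Case I: $d\le n^{0.98}$.* The statistic $Y=|\sum_iy_ix_i|^2/\sum_iy_i^2$ has the law $\chi^2_d$ under $P$. Thus $G=\{Y\le d+n^{0.492}\}$ has a complement of negligible probability.

Under $P_\theta$, the statistic is the sum of a $\chi^2_{d-1}$ variable and $(\sum_iy_i\,\omega\cdot x_i)^2/\sum_iy_i^2$. Each $y_i\,\omega\cdot x_i$ has mean $a_1\xi$. If $\xi\ge n^{-0.2525}$, then except with negligible probability the first term is at least $d-n^{0.492}$ and the second is at least $cn\xi^2\ge cn^{0.495}$.

Lemma 1 therefore applies with $\delta=n^{-0.2525}$. It gives $M_2\le E\langle\xi^2\rangle^2=O(n^{-1.01})$, which proves equation A.11 in this range.

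*Case II: $d>n^{0.98}$.* Statement A.3 applies with $\delta=n^{-0.24}$. Let $\theta$ and $\tilde\theta$ be two independent draws from the posterior, and let $\langle\cdot\rangle$ average over both. For fixed parameters with $\xi,\tilde\xi\le\delta$, a gaussian integral gives

$$E[L_n(\theta)^2L_n(\tilde\theta)^2]\le e^{6n\delta^2}=e^{6n^{0.52}}.$$

Consider an event involving the data and the two parameters. Suppose that its intersection with $\{\xi,\tilde\xi\le\delta\}$ has probability at most $Ce^{-cn^{0.58}}$ when the parameters are drawn from the prior, independently of the data. By equation A.1, lemma 1, and the Cauchy-Schwarz inequality, its expected posterior probability is negligible. We call such an event *exceptional*.

Put $o=\omega\cdot\tilde\omega$. The event $|o|>n^{-0.2}$ is exceptional, since its prior probability is at most $2\exp(-dn^{-0.4}/2)$.

Let $\Pi_\omega$ be the projection orthogonal to $\omega$, and define

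$$c_i=\{y_i-\xi\psi(\omega\cdot x_i)\}\psi'(\omega\cdot x_i),\qquad\Gamma=\Pi_\omega\sum_ic_ix_i .$$

Define $\tilde c_i$ and $\tilde\Gamma$ in the same way from $\tilde\theta$. The gradient of $\log L_n$ on the sphere is $\xi\Gamma$. The spherical identity $\int\nabla L_n\,d\omega=(d-1)\int\omega L_n\,d\omega$ then gives

$$(d-1)^2|\langle\xi\omega\rangle|^2=\langle\xi^2\tilde\xi^2\,\Gamma\cdot\tilde\Gamma\rangle.\tag{A.12}$$

To estimate the right side, fix parameters with $\xi,\tilde\xi\le\delta$ and $|o|\le n^{-0.2}$. Split $x_i=x_i^\parallel+x_i^\perp$ relative to the plane spanned by $\omega$ and $\tilde\omega$. Under $P$, the Hermite expansion gives $Ec_i\tilde c_i=a_1^2+O(|o|+\delta^2)$. We also have $|Ec_ix_i^\parallel|=O(\delta)$. Except with probability $Ce^{-cn^{0.6}}$, therefore,

$$\sum_ic_i\tilde c_i=na_1^2+O(n^{0.8}),\qquad\sum_ic_i^2\le Cn,\qquad\Bigl|\sum_ic_ix_i^\parallel\Bigr|\le Cn^{0.8},$$

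and the last two bounds also hold for $\tilde c_i$.

Condition on the $y_i$ and $x_i^\parallel$, and assume these bounds. The product $(\sum_ic_ix_i^\perp)\cdot(\sum_i\tilde c_ix_i^\perp)$ is a sum of $d-2$ independent variables, each with mean $\sum_ic_i\tilde c_i$ and subexponential norm $O(n)$. It is within $dn^{0.8}$ of its mean except with probability $2e^{-cdn^{-0.4}}$. The components in the plane contribute only $O(n^{1.6})$ to $\Gamma\cdot\tilde\Gamma$. Outside an exceptional event, we thus have

$$\Gamma\cdot\tilde\Gamma=nd\,\{a_1^2+O(n^{-0.2})\}.$$

For all parameters, $|\Gamma\cdot\tilde\Gamma|/d$ is at most $C\{\sum_i(1+|y_i|)|x_i|\}^2/d$, whose second moment is $O(n^4)$ uniformly in $d$. Exceptional events therefore contribute negligibly after equation A.12 is divided by $(d-1)^2$. With $X=E\langle\xi^2\rangle^2$, we get

$$E|\langle\xi\omega\rangle|^2=(1+o(1))\frac{a_1^2n}dX+o(1/n).$$

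Since $\psi$ is odd, the Hermite expansion gives

$$E_q[\psi(\omega\cdot x)\psi(\tilde\omega\cdot x)]=a_1^2\,o+O(|o|^3),\qquad E_q[\psi(\omega\cdot x)^2\psi(\tilde\omega\cdot x)^2]=A^2+O(|o|).$$

Outside exceptional events, $\xi\tilde\xi|o|^3\le n^{-1.08}$. Consequently,

$$M_1=(1+o(1))\frac{a_1^4n}dX+o(1/n),\qquad M_2=(1+o(1))A^2X+o(1/n).$$

Substitution in the first part of equation A.10 gives $nM_2=bA^2/(A^2+a_1^4n/d)+o(1)$, which is equation A.11. ∎
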